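# One Block, One Tier: The Worst-Case Value of Block Size in Large Blockchain Order Books

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a blockchain order book, traders attach fees to their orders, and a myopic miner fills each block with the compatible pairs that pay most. Liu and Duan proposed steering this market through the block size alone, and stated that a suitable size achieves the social optimum for unit quantities. We ask how much welfare the best block size delivers in its best equilibrium, for unit quantities and publicly known prices. The answer depends on the number $\ell$ of *tiers*, the distinct positive bid–ask spreads in the efficient allocation. Consider large markets in which the fee unit and the equilibrium error tend to zero. If orders expire after one block, or if one block of delay outweighs every gain from trade, the worst-case price of stability is exactly $\ell$. The lower bound holds for every positive delay cost, for exact and correlated equilibria, and however the miner pairs the orders he selects. The earlier optimality statement therefore fails by an unbounded factor. Without delay costs, we also show that $\ell$ blocks of suitable sizes support an asymptotically optimal approximate equilibrium, while $T<\ell$ blocks cannot guarantee more than $T/\ell$ of the optimum.

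## I. Introduction

### A. Motivations

A blockchain-based order book leaves matching to miners, who care about fees and not about gains from trade. Liu and Duan [1] modeled this market as a fee game. They showed that a miner with spare room may replace one valuable trade by two nearly worthless ones. Their remedy is to set the block size equal to the efficient number of trades. For homogeneous quantities, their Theorem 3 states that this attains the social optimum.

The remedy relies on efficient traders winning the competition for block space. However, a trader's willingness to pay depends on his counterparty. A cheap seller can be paired with any buyer in the block, so he expects an average buyer. An expensive seller can be paired only with a top buyer, so the miner must give him one. He may therefore outbid the cheap seller.

**Key Question 1:** *How much welfare can any block size deliver, if the designer knows the whole book and may also choose the equilibrium?*

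We find that in the worst case a block recovers the value of a single tier of the book. Different tiers need different block sizes, which suggests giving each its own block.

**Key Question 2:** *How many blocks are needed to recover the social optimum?*

We know of no analysis of this fee game other than [1]. In the standard model of transaction fee mechanisms [2], a user's value for inclusion does not depend on the other transactions. There, Garimidi *et al.* [3] guarantee $1-1/e$ of the optimal welfare at equilibrium with first-price fees. Our results rule out any constant guarantee for order books. Capponi *et al.* [4] study paid priority against a liquidity pool, and Kiayias *et al.* [5] divide block space by urgency. Neither has miners match buyers with sellers. Eden *et al.* [6] prove a logarithmic loss for a platform that sets its fee to maximize revenue, whereas our designer maximizes welfare.

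Displacement of efficient traders by extramarginal ones is a classical source of loss in double auctions [7]. Sorting agents into meeting places through entrance fees is studied by Damiano and Li [8], and our block schedule follows that idea. McAfee [9] shows, under hazard-rate conditions, that two classes recover half of the gain from sorting. In our setting, nobody posts the fees, and no fixed number of blocks gives a constant guarantee.

### B. Contributions

All results concern unit quantities and publicly known prices.

- *A limit on every block size.* For every positive delay cost, we construct an $\ell$-tier book on which every constant block size yields at most about $1/\ell$ of the optimum, once the fee unit is small. This holds in every correlated equilibrium and under every pairing rule (Theorem 1).
- *A matching block size.* In large markets, a block slightly smaller than any chosen tier has an approximate equilibrium with nearly that tier's value. This requires that orders expire after one block or that late trades have no net value (Theorem 2). In these settings the worst-case price of stability is exactly $\ell$.
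- *The number of blocks needed.* Without delay costs, $\ell$ blocks suffice for an asymptotically optimal approximate equilibrium, and fewer do not suffice in the worst case (Theorems 1 and 3).

Section II gives the model. Section III presents the limit, and Section IV presents the mechanisms. Section V concludes, and Section VI contains the proofs.

## II. System Model and Problem Formulation

### A. Decision Models of Buyers, Sellers, and Miners

We use the unit-quantity model of [1], and allow the designer to vary the block size over time.

*1) The book.* There are $K$ buyers with values $R_1\ge\dots\ge R_K$ and $N$ sellers with costs $C_1\le\dots\le C_N$. These prices are public and lie in $[0,1]$, with $R_1>C_1$. Write $n=K+N$. A buyer and a seller are *compatible* if the value is at least the cost. The difference is their *spread*.

Let $g_1>\dots>g_\ell$ be the distinct positive values of $R_i-C_i$. *Tier* $j$ consists of the $m_j$ buyers and $m_j$ sellers whose rank $i$ satisfies $R_i-C_i=g_j$. Its buyers share one value $R^{(j)}$, and its sellers share one cost $C^{(j)}$. The social optimum is
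$$sw^{\rm opt}=\sum_{j=1}^{\ell}m_jg_j .$$

*2) The designer.* He announces a *schedule* $(A_1,\dots,A_T)$, where block $t$ holds at most $A_t$ pairs. Orders unfilled after block $T$ expire. In [1], the size is a constant $A$ and the horizon satisfies $T\ge\min\{K,N\}/A$.

*3) The traders.* They simultaneously choose fees in $\{0,\epsilon,2\epsilon,\dots\}$. Trades execute at the mid price. A trader who offers fee $f$ and is filled in block $t$, in a pair with prices $R$ and $C$, receives
$$\frac{R-C}{2}-f-(t-1)d,$$
where $d\ge0$ is the delay cost. An unfilled trader receives zero.

*4) The miners.* Zero-fee orders are rejected. For block $t$, a set of the other pending orders is *feasible* if it can be split into at most $A_t$ compatible pairs. The miner selects a feasible set of maximum total fee.

Ties are broken at random in [1], which we implement as follows. Each order has an independent *tag*, uniform on $[0,\epsilon/n]$ and drawn after fees are chosen. Its *weight* is its fee plus its tag. The miner selects the feasible set of maximum weight. This set is almost surely unique and maximizes the total fee. He then chooses one of its compatible pairings uniformly at random.

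### B. Equilibrium and Price of Stability

Social welfare $sw$ is the expected sum of the traders' payoffs and the collected fees. It equals the expected total spread minus the delay costs.

A profile of independent mixed strategies is an *$\eta$-equilibrium* if no trader gains more than $\eta$ by deviating. A distribution over fee profiles is a *correlated $\eta$-equilibrium* if no trader gains more than $\eta$ by replacing his fee with a function of that fee. Every $\eta$-equilibrium is a correlated $\eta$-equilibrium.

The profile in which all fees are zero is always an equilibrium, so the worst equilibrium says nothing about block size. We evaluate the best one.

The *$\rho$-replica* of a book contains $\rho$ copies of each trader and has the same number of tiers. In a replica, $m_j$ and $n$ denote the replicated counts.

**Definition 1 (Price of stability).** Fix a book, a delay cost, and a family of schedules. A fraction $\theta>0$ is *attainable* if, for every $\eta>0$, the following holds for all sufficiently small $\epsilon$ and large $\rho$: some schedule in the family has an $\eta$-equilibrium on the $\rho$-replica with $sw\ge\theta\, sw^{\rm opt}$. The price of stability (PoS) is the infimum of $1/\theta$ over attainable fractions.

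## III. Game-Theoretic Analysis of the Limits of Block Size

### A. Why the Efficient Block Size Fails

Take one buyer of value $1$, nine buyers of value $0.1$, ten sellers of cost $0$, and one seller of cost $0.5$. Let $d=0$ and $T=1$. The rule of [1] sets $A=10$. In the efficient outcome, the ten cheap sellers share a surplus of $0.95$.

In a pure equilibrium with this outcome, some cheap seller pays at most $0.095$. The expensive seller can outbid him by $\epsilon$. He must then be paired with the top buyer, and earns a surplus of $0.25$. Hence no pure equilibrium is efficient when $\epsilon<0.15$.

In particular, the profile of [1, Proposition 1] is not an equilibrium here. It has each cheap seller pay $0.25+\epsilon$ for an expected surplus of $0.095$. The argument in [1] treats the marginal trader as the one with the smallest expected surplus, and this monotonicity can fail.

### B. A Limit on Every Block Size

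A block of size one would protect the top trade in this example, but would give up the other nine. The next theorem shows that this conflict can arise between all tiers at once.

**Theorem 1 (At most one tier per block).** *Fix $\ell\ge2$, $d\ge0$, and $0<\delta\le1/(2\ell)$. There are an $\ell$-tier book and constants $\eta_0,\epsilon_0>0$ for which the following bounds hold in every replica, for every $\epsilon\le\epsilon_0$, and in every correlated $\eta_0$-equilibrium.*

*(a) If $d>0$, then the book has $g_1\le2d$, and every constant block size with any horizon gives*
$$sw\le\Big(\frac1\ell+6\ell\delta\Big)sw^{\rm opt}.$$

*(b) If $d=0$, then every schedule of $T$ blocks gives*
$$sw\le\Big(\frac T\ell+6\ell\delta\Big)sw^{\rm opt}.$$

*Both bounds hold for any rule by which the miner pairs the selected orders.*

As in the usual equal-revenue construction, the tiers have equal value and rapidly growing sizes. For each tier but the last, we add sellers whose cost lies just below its buyers' value. A block that serves a large tier must contain a pair that pays very little. The added sellers can buy such a slot and take the buyers of the smaller tiers, at almost no gain from trade. The proof must also cover equilibria in which whole tiers stay out or wait for later blocks.

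All bid–ask comparisons in this book are strict, and the theorem covers approximate equilibria. Its conclusion for exact equilibria therefore persists, up to an arbitrarily small error, when prices are perturbed to be distinct as in [1].

With $d=0$, $T=1$, and $\delta=\ell^{-2}$, the construction uses $n=\ell^{O(\ell)}$ traders and gives $sw\le 7\,sw^{\rm opt}/\ell$. Thus every single-block size can lose a factor $\Omega(\log n/\log\log n)$.

## IV. Tier-Based Block Size Mechanisms

### A. A Single Block Size

The designer can always recover one tier, whatever the rest of the book looks like.

**Algorithm 1 (Best-tier block size).**

1. Choose a tier $j$ that maximizes $m_jg_j$.
2. For a small $\alpha>0$, set $A=\lfloor(1-\alpha)m_j\rfloor$.

**Theorem 2 (Any one tier is recoverable).** *Fix a book, a delay cost $d$, a tier $j$, and $\alpha,\eta\in(0,1/2)$. Suppose that $T=1$ or $2d\ge g_1$. For all sufficiently small $\epsilon$ and large $\rho$, the constant block size $A=\lfloor(1-\alpha)m_j\rfloor$ has an $\eta$-equilibrium on the $\rho$-replica with*
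$$sw\ge(1-2\alpha)\,m_jg_j .$$

The block is too small for tier $j$, so its traders compete away their payoffs. Traders priced between $C^{(j)}$ and $R^{(j)}$ then gain almost nothing by entering. Traders outside this interval may enter, and may form inefficient pairs. However, each pair must outbid a waiting pair of tier $j$, so it pays about $g_j$ or more.

**Corollary 1.** *For every $\ell\ge1$, the supremum of the PoS over $\ell$-tier books equals $\ell$ in each of the following settings:*

*(a) single-block schedules, for any $d\ge0$;*

*(b) the constant-size schedules of [1], for any $d>0$, over books with $g_1\le2d$. This includes all books when $d\ge1/2$.*

Indeed, Theorem 2 gives the upper bound because $\max_jm_jg_j\ge sw^{\rm opt}/\ell$. Theorem 1 gives the lower bound as $\delta\to0$.

*In these settings, the answer to Key Question 1 is that block size guarantees a $1/\ell$ share of the optimum, and no more.*

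### B. One Block for Each Tier

We next serve the first $T$ tiers in separate blocks.

**Algorithm 2 (Tier schedule).** The input is a number $T\le\ell$ with $m:=\min_{t\le T}m_t\ge4$.

1. Set $k=\lfloor\sqrt m\rfloor$.
2. Set $e_t=m_1+\dots+m_t+k$ for $t<T$, and $e_T=m_1+\dots+m_T$.
3. Set $A_1=e_1-1$, and $A_t=e_t-e_{t-1}$ for $2\le t\le T$.

**Theorem 3 (Tier schedule).** *If $g_T>2(T-1)d$, the schedule of Algorithm 2 has a pure $\eta$-equilibrium with $\eta=2T\epsilon+3/\sqrt m$ and*
$$sw\ge\sum_{t=1}^Tm_t\big(g_t-2(t-1)d\big)-g_T .$$

Each block contains almost only one tier, so its fees can reflect the quality of its counterparties. A few traders compete for the last slots of each block, which stops the others from lowering their fees. One efficient trade is given up to support the last fee level, as in McAfee's trade reduction [10].

**Corollary 2.** *Let $d=0$. Schedules of $\ell$ blocks have PoS equal to $1$ on every $\ell$-tier book. For schedules of $T<\ell$ blocks, the supremum of the PoS over $\ell$-tier books is at least $\ell/T$.*

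This follows from Theorem 3 with $T=\ell$ and from Theorem 1(b).

*For patient traders in large markets, the answer to Key Question 2 is exactly $\ell$ blocks in the worst case.*

## V. Conclusion

In an order book, a fee buys a counterparty as well as a slot, so limiting the number of slots does not select the efficient traders. In large unit-quantity markets where only the first block creates value, the best block size has worst-case price of stability exactly $\ell$. With patient traders, one block per tier restores efficiency.

The negative result covers all equilibria. The positive results establish the existence of approximate equilibria, and do not say that traders will reach them. We have not determined the exact ratio for $1<T<\ell$ blocks, or for a constant block size with a long horizon and $2d<g_1$.

## VI. Model Analysis

### A. Miners' Selection

**Lemma 1.** *The following hold almost surely.*

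*(i) Suppose a compatible buyer and seller with positive fees are both pending after block $t$. Then block $t$ is full, and each of its pairs pays at least the sum of their fees.*

*(ii) Suppose a trader is unfilled, and only his fee is changed. Then the selections are unchanged before the first block that selects him.*

*(iii) Changing one trader's fee and tag adds at most one buyer to block 1 and removes at most one.*

*Proof.* For (i), the miner could otherwise add the pending pair or substitute it for a cheaper one. For (ii), the best feasible set avoiding the trader does not depend on his fee, and we apply this block by block.

For (iii), call the trader $i$. Block 1 is either the best set $X$ containing $i$ or the best set $X'$ avoiding $i$. Neither depends on his weight. If $X$ does not exist, there is nothing to prove. Otherwise take pairings $P$ of $X$ and $P'$ of $X'$. Their symmetric difference consists of alternating cycles and paths. The *effect* of a path is its number of $P$-edges minus its number of $P'$-edges, and lies in $\{-1,0,1\}$.

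Let $\Pi$ be the path ending at $i$. If its effect is nonzero and another path has the opposite effect, add one such path to $\Pi$. The sizes of $P'\triangle\Pi$ and $P\triangle\Pi$ then lie between $|P|$ and $|P'|$, so both are feasible. The first covers $i$ and the second avoids $i$. Their weights sum to the total weight of $X$ and $X'$. By optimality and uniqueness, $P'\triangle\Pi$ covers exactly $X$.

Thus $X$ and $X'$ differ only at the endpoints of $\Pi$. A path of effect zero exchanges two traders on the same side. A path of effect $1$ adds a buyer and a seller, and a path of effect $-1$ removes one of each. The claim follows. ∎

### B. Proof of Theorem 1

**Step 1: The book.** Let $c=1$ if $d=0$, and $c=\min\{1,2d\}$ otherwise. Starting from $\mu_1=1$, define
$$g_j=\frac c{\mu_j},\qquad \psi_j=\frac{\delta g_j}{8},\qquad \mu_{j+1}=\Big\lceil\frac{16\ell}{\delta^3}\Big(1+\frac d{\psi_j}\Big)\Big\rceil\mu_j .$$
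Put
$$M=\sum_{j=1}^\ell\mu_j,\qquad \Lambda=1+\frac{dM}{\delta},\qquad H=\Big\lceil\frac{2\ell+\Lambda M}{\delta\psi_\ell}\Big\rceil .$$
The book contains:

- $\mu_j$ buyers of value $g_j$, for each $j\le\ell$;
- $M$ sellers of cost zero;
- $H$ sellers of cost $(1-\delta)g_j$, called *$j$-skimmers*, for each $j<\ell$.

Let $n_0$ be its number of traders, and set $\eta_0=\min\{c/n_0,\delta\psi_\ell\}$ and $\epsilon_0=\psi_\ell$. In the $\rho$-replica, tier $j$ has size $m_j=\rho\mu_j$ and value $V=\rho c$. Hence $sw^{\rm opt}=\ell V$.

Choose a permitted fee $\phi_j\in[\psi_j,2\psi_j]$. Since $g_{j+1}<(1-\delta)g_j$, any trade of a tier-$j$ buyer or a $j$-skimmer has spread at least $\delta g_j=8\psi_j$. At fee $\phi_j$, such a trade earns him at least $2\psi_j$ before delay.

Put $\tau=1$ in case (a) and $\tau=T$ in case (b). We may assume $\tau<\ell$. In case (a), every spread is at most $2d$, so blocks after block $\tau$ contribute no positive welfare.

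Fix a correlated $\eta_0$-equilibrium. Let $u_i$ be trader $i$'s expected payoff, and let $F$ be the total collected fee. Bidding zero is always possible, so $u_i\ge-\eta_0$. Hence, for every set $S$ of traders,
$$\mathbb E[F]+\sum_{i\in S}u_i\le\ell V+\rho n_0\eta_0\le2\ell V. \tag{1}$$
By the choice of $\mu_{j+1}$, for every $j<\ell$,
$$\mathbb E[F]\le 2\ell V\le\frac{\delta^2m_{j+1}\psi_j}{1+d/\psi_j}. \tag{2}$$

**Step 2: Cheap entry is rarely possible.** Call an index $j<\ell$ *active* if we are in case (b), or if we are in case (a) and $A\ge\delta m_{j+1}$. Fix an active $j$. Let $i$ be a tier-$j$ buyer or a $j$-skimmer. We compare the actual run with the run in which only his fee is changed to $\phi_j$.

We first bound his delay cost after the change, which matters only in case (a). Suppose he is filled in block $t$. By Lemma 1(i), the preceding blocks are full, and each of their pairs pays at least $\psi_j$.

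If he is unfilled in the actual run, these blocks also occur in that run by Lemma 1(ii). Then $(t-1)A\psi_j\le F$. By (2), such outcomes contribute at most
$$\frac{d\,\mathbb E[F]}{A\psi_j}\le\delta\psi_j \tag{3}$$
to his expected delay cost. In every outcome we also have $(t-1)A\le\rho M$ and $A\ge\delta\rho$. So his delay cost never exceeds $dM/\delta=\Lambda-1$.

For a tier-$j$ buyer $i$, let $D_i$ be the event that he bids zero but would be filled by block $\tau$ at fee $\phi_j$. He can deviate by replacing fee zero with $\phi_j$. By (3),
$$2\psi_j\Pr[D_i]-\delta\psi_j\le\eta_0,$$
so $\Pr[D_i]\le\delta$.

For a $j$-skimmer $i$, let $p_i$ be his probability of being filled. Let $D_i$ be the event that he is unfilled but would be filled by block $\tau$ at fee $\phi_j$. The $p_i$ sum to at most $\rho M$. By (1) and the choice of $H$, some $j$-skimmer $i=i_j$ satisfies $u_i+\Lambda p_i\le\delta\psi_j$. His deviation to the constant fee $\phi_j$ gives
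$$2\psi_j\Pr[D_i]-\delta\psi_j-(\Lambda-1)p_i\le u_i+\eta_0 .$$
Thus $2\psi_j\Pr[D_i]+p_i\le3\delta\psi_j$. Since $2\psi_j\le1$, we get $\Pr[D_i]+p_i\le2\delta$.

Let $G$ be the event that the following hold for every active $j$:

- (G1) $F<\delta m_{j+1}\psi_j$.
- (G2) $D_i$ occurs for at most half of the tier-$j$ buyers.
- (G3) Skimmer $i_j$ is unfilled, and would not be filled by block $\tau$ at fee $\phi_j$.

By Markov's inequality, (G1) fails with probability at most $\delta$, and (G2) with probability at most $2\delta$. Condition (G3) fails with probability at most $2\delta$. Therefore $\Pr[G]\ge1-5\ell\delta$.

**Step 3: On $G$, each block serves one tier.** Say that a block $t\le\tau$ *carries* tier $h$ if it contains at least $\delta m_h$ tier-$h$ buyers. In that case every $j<h$ is active. By (G1), the block has a pair with a tier-$h$ buyer whose total fee is below $\psi_j$ for all $j<h$. Call it a *cheap pair*.

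We use the following consequence of Lemma 1(ii). If an unfilled trader at fee $\phi_j$ would allow a strictly larger total fee in block $t$, then at that fee he is filled by block $t$.

Suppose block $t\le\tau$ carries tier $h$, and let $j<h$.

*Claim 1. No tier-$j$ buyer with a positive fee is pending after block $t$.* Otherwise that buyer and $i_j$, at fee $\phi_j$, could replace the cheap pair. This contradicts (G3).

*Claim 2. At most half of the tier-$j$ buyers bid zero.* At fee $\phi_j$, any such buyer could replace the buyer of the cheap pair. The claim follows from (G2).

*Claim 3. If block $t$ contains a tier-$j$ buyer $b$, it carries tier $j+1$.* This is given when $j+1=h$. Otherwise apply Claims 1 and 2 to $j+1$. At least half of the tier-$(j+1)$ buyers are filled by block $t$. No earlier block carries tier $j+1$, since Claim 1 for that block would not allow $b$ to remain pending. So the number of tier-$(j+1)$ buyers in block $t$ is at least
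$$\big(\tfrac12-(t-1)\delta\big)m_{j+1}\ge\delta m_{j+1},$$
where we used $t\delta\le\ell\delta\le1/2$.

*Claim 4. Every tier-$j$ buyer $b$ in block $t$ is paired with a $j$-skimmer.* Otherwise his partner $s$ has cost below $g_{j+1}$. By Claim 3, the block has a cheap pair $(b',s')$ with $b'$ in tier $j+1$. The miner could replace $(b,s)$ and $(b',s')$ by $(b,i_j)$ and $(b',s)$. When $i_j$ offers $\phi_j$, this raises the total fee, contradicting (G3).

**Step 4: Welfare.** On $G$, consider a block $t\le\tau$ and the largest index $h$ that it carries. Trades of tier-$h$ buyers contribute at most $V$. Each tier $j<h$ contributes at most $\delta V$ by Claim 4. Each tier that is not carried also contributes at most $\delta V$. The block therefore contributes at most $(1+\ell\delta)V$, and the same bound holds if it carries no tier.

Outside $G$, welfare is at most $\ell V$. Hence
$$sw\le\tau(1+\ell\delta)V+5\ell^2\delta V\le\Big(\frac\tau\ell+6\ell\delta\Big)\ell V .$$
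The argument used no property of the pairing other than compatibility. ∎

### C. Proof of Theorem 2

We use two standard results.

- Every finite game has a mixed Nash equilibrium invariant under all symmetries of the game [11, Theorem 2].
- If changing any one of $n$ independent inputs changes a function by at most one, its variance is at most $n/2$. This follows from the Efron–Stein inequality [12, Theorem 3.1].

We exclude the no-trade equilibrium by adding a little random participation, an idea used for double auctions by Jackson and Swinkels [13].

Write $m,g,R,C$ for the size, spread, value, and cost of tier $j$. Throughout, $o(1)$ refers to $\epsilon\to0$ and $\rho\to\infty$.

Since $n/A$ stays bounded, fix a constant $L\ge2+dn/A$. By Lemma 1(i), a trader filled in block $t$ has $(t-1)A\le n$. So all payoffs at fees up to $1$ lie in $[-1-dn/A,\,1/2]$, an interval of length at most $L$. Fees above $1$ never give a positive payoff. Fix $\xi>0$ with
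$$4\xi\le\alpha,\qquad 2\xi L\le\eta,\qquad 8\xi L\le\alpha^2g .$$

**Step 1: The profile.** Call the traders of tier $j$ *anchors*. Any other trader is *inner* if his price lies in $[C,R]$, and *outer* otherwise. Inner traders bid zero.

Anchors and outer traders play an auxiliary game with fees in $\Phi=\{0,\epsilon,2\epsilon,\dots\}\cap[0,1]$. Independently for each anchor, his chosen fee is replaced by zero with probability $\xi$, and by a uniform element of $\Phi$ with probability $\xi$. Take an equilibrium in which anchors on the same side use the same strategy. Our profile consists of the resulting fee distributions, including the replacements.

We analyze buyers; sellers are symmetric. Let $u(\phi)$ be an anchor buyer's expected payoff when his actual fee is $\phi$. Put $u^*=\max_{\phi\in\Phi}u(\phi)\ge0$. Every fee that he chooses with positive probability attains $u^*$.

**Step 2: The entry threshold is concentrated.** Generate each anchor buyer's weight as an increasing function of an independent uniform variable $U\in[0,1]$. Each fee in $\Phi$ corresponds to an interval of values of $U$ of positive length.

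Fix one anchor buyer. Given the other traders' fees and tags, there is a threshold $Q\in[0,1]$ such that, almost surely, he is in block 1 exactly when $U>Q$. When he is selected, the selected set does not depend on $U$. Let $s$ be his expected half-spread in that set. Every compatible seller with a positive fee has cost at most $C$, so $s\in[g/2,1/2]$. If he cannot be selected, put $Q=1$ and $s=g/2$. The pair $(Q,s)$ is independent of his $U$.

Let $W$ be the number of anchor buyers in block 1, and put
$$q=1-\frac{\mathbb E[W]}m\ge\alpha,\qquad \gamma=\frac{2\sqrt n}{m}=o(1).$$
By Lemma 1(iii), $\operatorname{Var}W\le n/2$. Hence every binomial variable $Z$ with $m$ trials satisfies
$$\mathbb E|W-\mathbb EW|+\mathbb E|Z-\mathbb EZ|\le\gamma m. \tag{4}$$

Take $Z$ to be the number of anchor buyers with $U>q$, so that $\mathbb EZ=\mathbb EW$. The selected anchor buyers are those with the $W$ largest values of $U$. The two sets therefore differ in exactly $|W-Z|$ members. By symmetry and (4),
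$$\mathbb E|Q-q|=\Pr\big[\mathbf 1\{U>Q\}\ne\mathbf 1\{U>q\}\big]=\frac{\mathbb E|W-Z|}{m}\le\gamma. \tag{5}$$

Let fee $\phi$ correspond to the interval $[a,a']$. Trades after block 1 are either impossible or give a nonpositive payoff, because $T=1$ or $2d\ge g_1$. Therefore
$$(a'-a)\,u(\phi)\le\mathbb E\big[(s-\phi)\cdot\operatorname{length}([a,a']\cap(Q,1])\big]. \tag{6}$$
If $a>q$, then (5) gives $\Pr[Q\ge a]\le\gamma/(a-q)$, and so
$$u(\phi)\ge\mathbb E[s]-\phi-\frac{L\gamma}{a-q}. \tag{7}$$

**Step 3: Anchors earn almost nothing.** Let $b$ be the lowest fee that an anchor buyer chooses with positive probability, and let $[a,a']$ be its interval. Lower fees arise only through replacement. Thus $a\le2\xi$ and $q-a\ge\alpha/2$. If $b\ge1/2$, then $u^*=u(b)\le0$. Assume $b<1/2$.

Suppose first that $a'\le q$. The probability of entering block 1 is nondecreasing in $U$. Its average over $[a,a']$ is at most its average over $[a,q]$, which is at most $\gamma/(q-a)$ by (5). Hence $u^*\le\gamma/\alpha$.

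Suppose next that $a'>q$. The length in (6) differs from $a'-q$ by at most $|Q-q|$. Hence
$$(a'-a)u^*\le(a'-q)(\mathbb E[s]-b)+\gamma .$$
The interval of fee $b+\epsilon$ starts at $a'$, so (7) gives
$$(a'-q)(\mathbb E[s]-b)\le(a'-q)(u^*+\epsilon)+L\gamma .$$
Together these yield $(q-a)u^*\le\epsilon+(L+1)\gamma$. In all cases, $u^*=o(1)$.

**Step 4: The profile is an $\eta$-equilibrium.** Outer traders best respond exactly. An anchor loses at most $2\xi L\le\eta$ through replacement.

Consider an inner buyer who deviates to $\phi\in\Phi$. Among sellers with positive fees, he is compatible with the same ones as an anchor buyer. His value is at most $R$. His payoff is thus at most that of an additional anchor buyer at fee $\phi$, who faces $m$ anchor buyers instead of $m-1$.

Let $p\ge\xi$ be the probability that an anchor buyer's fee is zero. Only rivals with positive fees matter. Given their number, their weights have the same joint law in both situations. That number is distributed as $\mathrm{Bin}(m,1-p)$ or $\mathrm{Bin}(m-1,1-p)$.

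At a count $z$, the likelihood ratio of the second law to the first is $(m-z)/(mp)$. Under the first law, this ratio has mean one and variance at most $1/(m\xi)$. So the total variation distance is at most $1/\sqrt{m\xi}$. The inner buyer gains at most
$$u^*+\frac{L}{\sqrt{m\xi}}=o(1).$$

**Step 5: Welfare.** Put $r=(1-\alpha)g/2$ and $\beta=\xi\alpha g/10$. Let $\phi$ be the largest permitted fee not exceeding $(1-\alpha/2)g/2$, and let $a$ be the left endpoint of its interval. If $a\ge q+\beta$, then (7) gives $u(\phi)\ge\alpha g/4-o(1)$, contradicting Step 3. Hence $a<q+\beta$.

Uniform replacement gives the fees in $[r,\phi)$ total probability at least $\xi\alpha g/4-o(1)\ge2\beta$. So an anchor buyer offers at least $r$ with probability at least $1-q+\beta$. The number $Z'$ of anchor buyers who do so is binomial, with $\mathbb EZ'\ge\mathbb EW+\beta m$. By (4),
$$\Pr[Z'\le W]\le\gamma/\beta=o(1).$$

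The same holds for sellers. With probability $1-o(1)$, an anchor buyer and an anchor seller who each offer at least $r$ are pending after block 1. By Lemma 1(i), that block then collects at least $2rA$.

Inner and outer traders have nonnegative expected payoffs, and each of the $2m$ anchors has expected payoff at least $-2\xi L$. Therefore
$$sw\ge(1-o(1))(1-\alpha)^2mg-4\xi Lm\ge(1-2\alpha)mg$$
for small $\epsilon$ and large $\rho$. ∎

### D. Proof of Theorem 3

**Step 1: The profile.** Define
$$\bar x_t=\frac{R^{(T)}-C^{(t)}}2-(t-1)d,\qquad \bar y_t=\frac{R^{(t)}-C^{(T)}}2-(t-1)d .$$
Both sequences are nonincreasing, and they are positive by assumption. Put
$$x_t=\epsilon\lceil\bar x_t/\epsilon\rceil+2(T-t)\epsilon,$$
and define $y_t$ from $\bar y_t$ in the same way. Then $x_t\ge x_{t+1}+2\epsilon$ and $\bar x_t\le x_t<x_t+\epsilon\le\bar x_t+2T\epsilon$.

With $e_0=0$, let *group* $t$ on each side consist of ranks $e_{t-1}+1,\dots,e_t$. Since $2k\le m$, each group has at least $k$ members. Call its last $k$ members *guards*. They belong to tier $t+1$ if $t<T$, and to tier $T$ if $t=T$. The other members belong to tier $t$.

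Buyer guards of group $t$ bid $x_t$, and its other buyers bid $x_t+\epsilon$. Sellers use $y_t$ in the same way. Traders of rank above $e_T$ bid zero.

Every bidding buyer is compatible with every bidding seller, so miners take orders in decreasing weight on each side. The first $t$ blocks hold $e_t-1$ pairs. On each side, block $t$ therefore takes all of group $t$ except one uniformly random guard. If $t>1$, it also takes the guard left over from group $t-1$.

Every trader of tier $t\le T$ is thus filled by block $t$, except one buyer and one seller of tier $T$. This proves the welfare bound.

**Step 2: Deviation payoffs.** We treat buyers; sellers are symmetric. A buyer of value $v$ who pays $f$ and meets a seller of cost $c$ in block $t$ receives
$$\frac{v-R^{(T)}}2-\frac{c-C^{(t)}}2-(f-\bar x_t). \tag{8}$$

Let one buyer deviate. At least $e_T-1$ other buyers still bid, and this equals the total capacity. They are compatible with every bidding seller, so all blocks remain full.

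Each block also still takes the pending sellers of highest weight. Indeed, these include a cheapest pending bidder, so substituting them preserves feasibility even if the deviator is selected. Hence every seller in block $t$ has cost at least $C^{(t)}$.

Suppose the deviator is filled in block $t$. At least $e_t-1$ other buyers bid $x_t$ or more, and at most $e_t-2$ of them fit in the first $t$ blocks. One of the remaining buyers could replace him, so his fee is at least $x_t$. By (8), no deviation earns more than
$$\max\Big\{0,\frac{v-R^{(T)}}2\Big\}. \tag{9}$$

**Step 3: Payoffs in the profile.** A buyer who bids zero has $v\le R^{(T)}$, so he attains (9).

Now take a buyer of group $t$. His fee exceeds $\bar x_t$ by at most $2T\epsilon$. If he is filled in block $t$, his partner is uniform among $A_t\ge m/2$ sellers. Fewer than $k$ of them have cost above $C^{(t)}$, so this costs him at most $k/(2A_t)$ in expectation.

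He misses block $t$ with probability at most $1/k$. If $t<T$, he is then filled in block $t+1$, and the delay and the worse partner cost him at most $d+1/2\le1$. Here $d<1/2$ follows from $g_T>2(T-1)d$. If $t=T$, he is unfilled and loses at most $1/2$.

His payoff therefore falls short of (9) by at most
$$2T\epsilon+\frac{k}{2A_t}+\frac1k\le2T\epsilon+\frac3{\sqrt m}.\qquad∎$$
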